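# SHARP EXPONENTS FOR THE UNIFORM CONVERGENCE OF KERNEL ESTIMATORS UNDER NEAR EPOCH DEPENDENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines, up to a factor $T^\varepsilon$ with $\varepsilon>0$ arbitrary, the minimax uniform rate for estimating a smooth average density, a smooth regression function, and their derivatives from near epoch dependent, non-identically distributed observations. The setting is that of Andrews (1990, Theorem II.10). The dependent variable has $\beta>2$ moments, the near epoch dependence numbers decline at any polynomial rate, the mixing numbers of the base decline with exponent at least $\beta/(\beta-2)$, and the average marginal density is bounded. Nothing is assumed about joint densities. If the conditional mean varies over time, the regression function is its density-weighted average. It is estimated where the average density is bounded away from zero.

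For smooth kernels, the worst-case stochastic error is governed by the largest of five explicit powers of the sample size and the bandwidth, whenever these are below one. Two of the five disappear if the marginal densities are uniformly bounded. For every finite near epoch dependence exponent, the result improves Andrews' bound by a power of the sample size wherever that bound is informative.

*Keywords:* Kernel estimator, minimax rate, near epoch dependence, non-identical distributions, strong mixing, uniform convergence.

## 1. INTRODUCTION

This paper takes up a problem left open in Andrews (1990). The main kernel result of that paper, Theorem II.10 (see also Andrews (1995)), concerns observations that are near epoch dependent (NED), with NED numbers $O(s^{-\eta})$, on a strong mixing base. With $k$ regressors and bandwidth $h$, it bounds the uniform stochastic error by
$$T^{-\eta/(2\eta+1)}\,h^{-k-1/(2\eta+1)}.\tag{1.1}$$
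Comment 3 to that theorem points out that the bound is not sharp.

The bound comes from the Fourier method of Parzen (1962) and Bierens (1983), which Jenish (2012) applies to random fields. Later work obtains the independent-data rate $(\log T/(Th^k))^{1/2}$. See Hansen (2008) and Kristensen (2009) for strong mixing data, and Li, Lu, and Linton (2012) and Yuan and Spindler (2022) for NED data. These papers use further conditions, such as bounds on joint densities and conditional moments, and sufficiently fast decay of dependence. Slower mean squared error bounds under mixing are studied by Johannes and Subba Rao (2007). For a related notion of polynomial weak dependence, Ragache and Wintenberger (2006) ask what the minimax rates are. We know of no published improvement of (1.1) under Andrews' conditions on the data, and of no matching lower bound.

We find the correct exponents for every $\eta>0$, given more than two moments and a smooth kernel. Theorem 1 is an upper bound. As in Andrews (1990), it allows two-sided dependence, triangular arrays, derivatives, and data-dependent bandwidths, and it restricts only the average of the marginal densities. Theorem 2 shows that the bound is attained, up to $T^\varepsilon$, at every bandwidth at which it is informative. It also shows that no other estimator has a better exponent than a kernel estimator with the right bandwidth. In particular, the independent-data rate is impossible without further conditions.

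The main new step is a bound on the number of observations that fall in unexpectedly large clusters (Lemma A-3). The usual treatment of NED compares the approximation error with the bandwidth $h$. We compare it, on each stretch of time, with the distance that observations would have to move to form the cluster, and this distance can be far larger than $h$. The other ingredients are borrowed. Telescoping over lags follows McLeish (1975). Summing covariance bounds over disjoint cells is familiar from Rio (2017). The counting argument in Lemma A-3 is in the spirit of Hoffmann-Jørgensen (1974), and Lemma A-2 uses the exponential supermartingale of Freedman (1975).

Section 2 gives the upper bounds and Section 3 the lower bounds. Proofs are in the Appendix. Limits are as $T\to\infty$.

## 2. KERNEL DENSITY AND REGRESSION ESTIMATION

Let $Z_t=(Y_t,X_t)\in\mathbb R\times\mathbb R^k$, $t\le T$, be a square integrable triangular array, with the index $T$ suppressed. Let $\{V_t:t\in\mathbb Z\}$ be a base array with strong mixing numbers $\alpha(s)$. Fix $\beta\in(2,\infty]$, put $\gamma=1-2/\beta$, and fix finite numbers $\eta>0$ and $a\ge1/\gamma$. The multi-index $\lambda$ specifies the derivative of interest, and $\omega\ge|\lambda|+1$ is an integer.

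**ASSUMPTION 1:** For a constant $C_0$ and all $T$, $t\le T$, and $s\ge1$:

(a) $\|Y_t\|_\beta\le C_0$.

(b) $\|Z_t-E(Z_t\mid V_{t-s},\dots,V_{t+s})\|_2\le C_0s^{-\eta}$ and $\alpha(s)\le C_0s^{-a}$.

(c) $X_t$ has a density $f_t$, and $\bar f=T^{-1}\sum_tf_t\le C_0$.

**ASSUMPTION 1\*:** Assumption 1 holds and $f_t\le C_0$ for every $t$.

For $\beta>2$, Assumption 1 follows from Andrews' Assumptions NP1 and NP2.¹ For identically distributed data, Assumptions 1 and 1\* coincide.

Put $\bar m(x)=T^{-1}\sum_tE(Y_t\mid X_t=x)f_t(x)$ and $g=\bar m/\bar f$. If the conditional mean does not depend on $t$, it equals $g$. The estimators are
$$\hat m_\sigma(x)=\frac1{T\sigma^k}\sum_{t=1}^TY_tK\Big(\frac{x-X_t}\sigma\Big),\qquad \hat f_\sigma(x)=\frac1{T\sigma^k}\sum_{t=1}^TK\Big(\frac{x-X_t}\sigma\Big),\qquad \hat g_\sigma=\frac{\hat m_\sigma}{\hat f_\sigma}.$$

**ASSUMPTION 2:** The functions $\bar f$ and $\bar m$ and their partial derivatives up to order $\omega$ are continuous and bounded by $C_0$.

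**ASSUMPTION 3:** $\int K=1$, and $\int x^\mu K(x)dx=0$ for $1\le|\mu|<\omega-|\lambda|$. The kernel and its partial derivatives up to order $|\lambda|+k+2$ are continuous and $O((1+|x|)^{-k-\omega-1})$.

**ASSUMPTION 4:** For constants $0<\sigma_{1T}\le\sigma_{2T}\le1$, $P(\sigma_{1T}\le\hat\sigma\le\sigma_{2T})\to1$.

Assumption 3 asks for more smoothness and decay than Andrews' Fourier condition does. It holds for the normal-based kernels that he gives as examples.

For $0<h\le1$, let $r_i=(Th^{k_i})^{-e_i}$, with the following exponents.

| $i$ | $k_i$ for $\eta\ge\frac12$ | $e_i$ for $\eta\ge\frac12$ | $k_i$ for $\eta<\frac12$ | $e_i$ for $\eta<\frac12$ |
|---|---|---|---|---|
| 1 | $k(1+\frac2\beta+\frac1a)$ | $\frac12$ | $k(1+\frac2\beta+\frac1a)$ | $\frac12$ |
| 2 | $k(1+\frac2\beta+\frac\gamma{2\eta})$ | $\frac12$ | $k(1+\frac1{2\eta})$ | $\frac{2\eta}{1+2\eta}$ |
| 3 | $\frac{2k}\beta+\frac{k+2}{2\eta}$ | $\frac12$ | $\frac{k+2+2k/\beta}{2\eta}$ | $\eta$ |
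| 4 | $k+\frac1\eta$ | $\frac12$ | $k+\frac1\eta$ | $\eta$ |
| 5 | $k+\frac{k+2}{2\eta}$ | $\frac{2\eta}{1+2\eta}$ | $k+\frac{k+2}{2\eta}$ | $\eta$ |

Define
$$r_T(h)=\max(r_1,\dots,r_5),\qquad r_T^*(h)=\max(r_1,r_2,r_3).$$

**THEOREM 1:** Let Assumptions 1 and 3 hold, and let $\varepsilon>0$.

(a) There is a constant $C$ such that, for all $T$ and $h\in(0,1]$ with $r_T(h)<1$,
$$E\sup_{h\le\sigma\le1}\ \sup_{x\in\mathbb R^k}\big|D^\lambda\hat m_\sigma(x)-ED^\lambda\hat m_\sigma(x)\big|\le C\,T^\varepsilon\,r_T(h)\,h^{-|\lambda|}.$$

(b) Suppose also that Assumptions 2 and 4 hold and $r_T(\sigma_{1T})<1$. Put
$$\delta_T=T^\varepsilon r_T(\sigma_{1T})\sigma_{1T}^{-|\lambda|}+\sigma_{2T}^{\omega-|\lambda|}.$$
Then $\sup_x|D^\lambda\hat f_{\hat\sigma}(x)-D^\lambda\bar f(x)|=O_p(\delta_T)$.

(c) Under the conditions of (b), if $d_T\in(0,1]$ and $\delta_T/d_T\to0$, then
$$\sup_{\{x:\bar f(x)\ge d_T\}}|D^\lambda\hat g_{\hat\sigma}(x)-D^\lambda g(x)|=O_p\big(\delta_Td_T^{-2-|\lambda|}\big).$$
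The set $\{\hat f_{\hat\sigma}\ge d_T\}$ may be used instead.

(d) Under Assumption 1\*, parts (a)–(c) hold with $r_T^*$ in place of $r_T$ throughout.

**COMMENTS:** 1. For density estimation one takes $Y_t\equiv1$ and $\beta=\infty$. Only $a\ge1$ is then needed.

2. Put $z=T^{-\eta}/h$, so that (1.1) equals $h^{-k}z^{1/(2\eta+1)}$. If (1.1) is at most one, then $z\le h^{k(2\eta+1)}$, which forces $z\le T^{-c}$ for some $c>0$. The table gives
$$r_T(h)\le h^{-k}z^{\min(1,\,1/(2\eta))}.$$
For small $\varepsilon$, the bound in (a) therefore improves (1.1) by a power of $T$.

3. The term $r_1$ is the order suggested by the classical covariance inequality for mixing data at a single point. The other four are due to near epoch dependence. The term $r_2$ comes from rare spells in which all observations gather at one place. The term $r_3$ comes from small, persistent displacements. The terms $r_4$ and $r_5$ arise when the marginal distributions are concentrated and move over time.

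4. The factor $T^\varepsilon$ is not removed, so the results identify exponents and not logarithmic factors. The case $\beta=2$, which Andrews allows for a finitely dependent base, is not treated.

## 3. LOWER BOUNDS AND MINIMAX RATES

Define
$$\psi=\min_{i\le5}\frac{e_i}{\omega+k_ie_i},\qquad \psi^*=\min_{i\le3}\frac{e_i}{\omega+k_ie_i}.$$
The bandwidth $h=T^{-\psi}$ solves $r_T(h)=h^\omega$. With this bandwidth and fixed $d_T$, Theorem 1 gives the rate $T^{\varepsilon-\psi(\omega-|\lambda|)}$. Under Assumption 1\*, the same holds with $\psi^*$.

**THEOREM 2:** Let Assumption 3 hold. There are constants $C_0$ and $c>0$ such that the following hold for all large $T$.

(a) For every $h\in(0,1]$ with $r_T(h)<1$, some array satisfying Assumptions 1 and 2, with $E(Y_t\mid X_t)=0$, has
$$P\Big(\sup_x|D^\lambda\hat m_h(x)-D^\lambda\bar m(x)|\ge c\,r_T(h)h^{-|\lambda|}\Big)\ge c.$$

(b) For every estimator $\tilde g_\lambda$ of $D^\lambda g$, some array satisfying Assumptions 1 and 2, with $\bar f=1/2$ on $[0,1]^k$, has
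$$P\Big(\sup_{x\in[0,1]^k}|\tilde g_\lambda(x)-D^\lambda g(x)|\ge c\,T^{-\psi(\omega-|\lambda|)}\Big)\ge c.$$

(c) If $\beta=\infty$, the same two inequalities hold for $D^\lambda\hat f_h$ and for arbitrary estimators of $D^\lambda\bar f$, with arrays that satisfy Assumptions 1 and 2 and have $Y_t\equiv1$.

(d) With $r_T^*$ and $\psi^*$ in place of $r_T$ and $\psi$, the arrays in (a)–(c) can be taken identically distributed.

**COMMENTS:** 1. Under Assumptions 1\* and 2 with $\eta\ge1/2$, the minimax rate is $T^{-(\omega-|\lambda|)/(2\omega+k^*)}$ up to $T^\varepsilon$, where
$$k^*=\frac{2k}\beta+\max\Big\{k+\frac ka,\ k+\frac{k\gamma}{2\eta},\ \frac{k+2}{2\eta}\Big\}.$$
This is the exponent of Stone (1982) with $k^*$ in place of the dimension $k$.

2. Semiparametric applications often require a uniform rate $o_p(T^{-1/4})$. Given enough smoothness, (1.1) delivers it when $\eta>1/2$. Theorem 1 delivers it when $\eta>1/4$. By Theorem 2, no estimator can guarantee it when $\eta\le1/4$.

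3. When $\psi<\psi^*$, the proof of (b) uses conditional means that vary with $t$. We do not claim (b) in that case for the smaller model with a common conditional mean. Parts (a), (c), and (d) do not use time-varying conditional means.

**EXAMPLE:** Consider density estimation with $k=1$, $\omega=2$, $\eta=2$, and $a\ge4$. The best rate that (1.1) gives is $T^{-1/4}$. Up to $T^\varepsilon$, the minimax rate is $T^{-4/11}$ in general and $T^{-8/21}$ for identically distributed data.

## APPENDIX

Distances in $\mathbb R^k$ use the maximum norm. A *$\rho$-cube* is a set $\rho(j+[0,1)^k)$ with $j\in\mathbb Z^k$. Sequence norms are written $|\cdot|_p$. Put $Y^*=\max(|Y|,1)$. If $\beta=\infty$, rescale so that $|Y_t|\le1$. Only the level $y=1$ then occurs below, and $y^{-\beta}$ is read as 1.

The symbol $\lesssim$ hides a constant that depends only on $\varepsilon$ and the fixed quantities in the assumptions. The symbol $\lessapprox$ also hides a factor $T^{C\varepsilon}$, with $C$ independent of $\varepsilon$. Since $\varepsilon$ is arbitrary, bounds in the sense of $\lessapprox$ suffice.

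Let $r=r_T(h)$ under Assumption 1 and $r=r_T^*(h)$ under Assumption 1\*. We call these the *general* and *starred* cases. Put
$$J=Th^kr,\qquad J_i=Th^kr_i,\qquad Q_j=h(j+[-1,1)^k).$$

We use the following inequality of Dehling and Philipp (1982, Lemma 2.2). If $U$ and $U'$ take values in a separable Hilbert space and generate $\sigma$-fields with strong mixing coefficient $\alpha$, then for $2<p\le\infty$,
$$|E\langle U,U'\rangle-\langle EU,EU'\rangle|\le15\,\alpha^{1-2/p}\|U\|_p\|U'\|_p.\tag{A.1}$$

Theorem 1 rests on the following lemma.

**LEMMA A-1:** For $j\in\mathbb Z^k$, let $\phi_j$ be bounded by 1, Lipschitz with constant $1/h$, and zero outside $Q_j$. Put $\xi(Z_t)=(Y_t\phi_j(X_t))_j$. If $r<1$, then
$$E\Big|\sum_t\big(\xi(Z_t)-E\xi(Z_t)\big)\Big|_\infty\lessapprox J.$$

**PROOF OF THEOREM 1:** We treat the general and starred cases together. First let $\sigma\in[h,2h]$. Write $\sigma=h/v$ and $x=h(j+u)$, where $(u,v)\in[0,1]^k\times[1/2,1]$. On this box, the fundamental theorem of calculus in each variable gives
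$$\sup|F|\lesssim\sum_{\nu\in\{0,1\}^{k+1}}\int|\partial^\nu F|.$$
Apply this, for each $j$, to the centered version of $\sum_tY_t(D^\lambda K)(v(j+u-X_t/h))$.

Each derivative is a centered sum of terms $Y_tH(X_t/h-j)$. By Assumption 3, $H$ and its gradient are $O((1+|\cdot|)^{-k-1})$, uniformly in $(u,v,\nu)$. Decompose $H$ with the partition of unity $\prod_l(1-|z_l-i_l|)_+$, $i\in\mathbb Z^k$. After division by $C(1+|i|)^{-k-1}$ and a shift of $j$, the $i$-th piece gives a family as in Lemma A-1. These weights are summable.

The expected supremum of the centered sum is therefore $\lessapprox J$. Divide by $Th^{k+|\lambda|}$ and add the bounds for $h,2h,4h,\dots$, which decline geometrically. This proves (a), and the same bound for every $\mu\le\lambda$.

Next, $ED^\mu\hat m_\sigma(x)=\int D^\mu\bar m(x-\sigma z)K(z)dz$. By Taylor's formula, this differs from $D^\mu\bar m(x)$ by $O(\sigma^{\omega-|\lambda|})$. So $D^\mu\hat m_{\hat\sigma}$ has uniform error $O_p(\delta_T)$ for all $\mu\le\lambda$. Taking $Y_t\equiv1$ gives the same for $D^\mu\hat f_{\hat\sigma}$, which proves (b).

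On either set in (c), both $\bar f$ and $\hat f_{\hat\sigma}$ exceed $d_T/2$ with probability tending to one. Now $D^\lambda(m/f)$ is $f^{-1-|\lambda|}$ times a polynomial in the derivatives $D^\mu m$ and $D^\mu f$, $\mu\le\lambda$. For bounded arguments with $f\ge d_T/2$, it is Lipschitz with constant $O(d_T^{-2-|\lambda|})$. This proves (c). □

To prove Lemma A-1 we need one construction and three more lemmas. We may assume that $T$ is a power of two. Otherwise, append independent observations with $Y=0$ and $X$ uniform on the unit cube, and adjoin them to the base. An *interval* now means a dyadic interval of $\{1,\dots,T\}$, and $s$ and $y$ are powers of two.

For each interval $I$ of length $s<T$, draw $(Z_t^s)_{t\in I}$ from the conditional distribution of $(Z_t)_{t\in I}$ given the base variables within distance $s$ of $I$. Use a fresh uniform variable for each draw, and adjoin it to the base at the first date of $I$. This leaves the mixing numbers unchanged. Put $Z_t^T=Z_t$. Then
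$$(Z_t^s)_{t\in I}\overset{d}{=}(Z_t)_{t\in I},\qquad \|Z_t^s-Z_t\|_2\le2C_0s^{-\eta}.\tag{A.2}$$
A variable is *local to $I$* if it is a function of the enlarged base within distance $|I|$ of $I$. When $|I|=T$, every variable counts as local.

**LEMMA A-2:** For each interval $I$ of length $s$, let $B_I$ be an $\ell^2$-valued variable, local to $I$, with $\||B_I|_2\|_\beta\lesssim s$. Put $S=\sum_I(B_I-EB_I)$ and $\Delta^2=Ts^{1-a\gamma}$.

(a) $E|S|_2\lessapprox(\sum_IE|B_I|_2^2)^{1/2}+\Delta$.

(b) If $H\ge1$, $|B_I|_\infty\le H$, and $\sum_IEB_I(j)^2\le H^2$ for all $j$, then $E|S|_\infty\lessapprox H+\Delta$.

The next lemma is the cluster bound. Let $L$ be the least power of two with $L\ge T^\varepsilon$, and let $n=\lceil1/\varepsilon\rceil$. Fix $y\ge1$, $\ell>0$, and a nonempty set $A\subset\mathbb R^k$. Write
$$N_I(c,y)=\#\{t\in I:X_t\in c,\ Y_t^*\ge y\},\qquad y_i=\max(1,2^{-i}y),\qquad [x]_u=x\,1(x\ge u).$$
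There is a constant $C_1$ such that, for every $\rho$-cube $c$,
$$EN_I(c,y_n)\le C_1\min(|I|y^{-\beta},T\rho^k),\quad\text{and also}\quad EN_I(c,y_n)\le C_1|I|\rho^k\ \text{ in the starred case}.\tag{A.3}$$

Let $\rho_I$ be the least $\rho\in\{h,2h,4h,\dots\}$ for which some $\rho$-cube $c$ within distance $n\rho$ of $A$ has $EN_I(c,y_n)>C_1\ell$. Put $\rho_I=\infty$ if there is none. Shrinking $I$ cannot decrease $\rho_I$. Call $I$ *dense* if $\rho_I=h$ and *sparse* otherwise. This classification is nonrandom. Finally, put
$$\Theta=\sum_I|I|^{1-2\eta}\rho_I^{-2},$$
where the sum is over intervals of all lengths.

**LEMMA A-3:** For every $s$, with $c$ running over the $h$-cubes that meet $A$,
$$E\sum_{I\text{ sparse},\,|I|=s}\ \sum_c\,[N_I(c,y)]_{L^2\ell}\ \lessapprox\ T\ell^{-a}+Ty^{-2}\ell^{-2\eta}+\Theta.$$

The last lemma is algebraic. Call a pair $(\theta,\rho)$ *feasible* for $(y,\ell)$ if
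$$\ell/T\le\theta\le y^{-\beta},\qquad h\le\rho\le1,\qquad\text{and, in the starred case, }\theta\le\rho^k.\tag{A.4}$$
Put $q=\min(1,\rho^k/\theta)$. In the starred case $q=1$.

**LEMMA A-4:** Let $r<1$. Let $\Gamma$ be $\ell^{-a}$, or $y^{-2}\ell^{-2\eta}$, or $q(\theta/\ell)^{2\eta}\rho^{-2}$ for a feasible pair.

(a) If $y\ell\le J$, then $Ty^2\ell\min(h^k,y^{-\beta},\Gamma)\le J^2$.

(b) If $y\ell\ge J$, then $Ty\min(y^{-\beta},\Gamma)\le J$.

(c) If $J/y\le\ell\le Th^k$ and $(\theta,h)$ is feasible, then $Ty^2\ell(\theta/\ell)^{2\eta}h^{-2}\le J^2$.

**PROOF OF LEMMA A-1:** Let $s_0$ be the largest power of two not exceeding $h^{-k/a}$. Since $r_1<1$, we have $T>h^{-k-k/a}$. It follows that
$$s_0\le T,\qquad J\ge J_1\ge s_0h^{-k/\beta}\ge1,\qquad J_1^2\asymp Ts_0h^{k\gamma}.$$
Also $Ts^{1-a\gamma}\lesssim J_1^2$ for $s\ge s_0$. So $\Delta\lesssim J$ in each use of Lemma A-2 below. Write
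$$\xi(Z_t)=\xi(Z_t^{s_0})+\sum_{s_0<s\le T}\big\{\xi(Z_t^s)-\xi(Z_t^{s/2})\big\}.$$

Split the first term according to whether $|Y_t^{s_0}|\le h^{-k/\beta}$, and sum each part over intervals of length $s_0$. The first part has coordinates bounded by $J$. By the Cauchy–Schwarz and Hölder inequalities,
$$\sum_IEB_I(j)^2\le s_0\sum_tEY_t^21(X_t\in Q_j)\lesssim s_0Th^{k\gamma}.$$
The second part has $\sum_IE|B_I|_2^2\lesssim s_0Th^{k\gamma}$. By parts (b) and (a) of Lemma A-2, each contributes $\lessapprox J$.

Now fix $s>s_0$. Write $Z=Z_t^s$, $Z'=Z_t^{s/2}$, and $\zeta_t=\xi(Z)-\xi(Z')$. Say that $t$ has *level $y$ at $j$* if
$$y\le\max\{Y^*1(X\in Q_j),\ Y'^*1(X'\in Q_j)\}<2y.$$
Each $t$ has a level at no more than $2^{k+1}$ indices, and $\zeta_t(j)=0$ at the others. At level $y$,
$$|\zeta_t(j)|\lesssim y\min(1,|Z-Z'|/h).\tag{A.5}$$
For $X\in Q_j$, the second bound follows from $\zeta_t(j)=Y(\phi_j(X)-\phi_j(X'))+(Y-Y')\phi_j(X')$. The case $X'\in Q_j$ is symmetric.

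The levels above $T$ have total expected $\ell^1$ norm $\lesssim1$. For $y\le T$, let $N_I(j)$ be the number of $t\in I$ with level $y$ at $j$. Put $D_1=3\cdot2^k$ and, for $|I|=s$,
$$B_I(j)=1\big(D_1L^2\ell\le N_I(j)<2D_1L^2\ell\big)\sum_{t\in I\text{ of level }y\text{ at }j}\zeta_t(j).$$
Here $D_1L^2\ell$ runs through $1,2,4,\dots,s$. There are $O(\log^3T)$ triples $(s,y,\ell)$, so it is enough to treat one. The vectors $B_I$ satisfy the standing conditions of Lemma A-2, and
$$|B_I|_\infty\lessapprox y\ell,\qquad E\sum_I|B_I|_1\lesssim Ty^{1-\beta},\qquad E\sum_I|B_I(j)|\lesssim Tyh^k.\tag{A.6}$$

For nonnegative numbers, consideration of the largest term shows that
$$x\le x_1+\dots+x_D\quad\Longrightarrow\quad[x]_u\le D\sum_i[x_i]_{u/D}.\tag{A.7}$$
The count $N_I(j)$ is at most a sum of $D_1$ counts. For each $h$-cube in $Q_j$, there is one for $Z^s$ on $I$ and one for $Z^{s/2}$ on each half of $I$. The halves of a sparse interval are sparse. So (A.2), (A.7), and Lemma A-3 give
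$$E\sum_{I\text{ sparse}}\ \sum_{j:Q_j\subset A}|B_I(j)|\lessapprox y\{T\ell^{-a}+Ty^{-2}\ell^{-2\eta}+\Theta\}.\tag{A.8}$$
For dense intervals, (A.2), (A.5), and the Cauchy–Schwarz inequality give
$$E\sum_{I\text{ dense}}|B_I|_2^2\lessapprox y^2\ell\sum_{I\text{ dense}}s^{1-2\eta}h^{-2}\le y^2\ell\,\Theta.\tag{A.9}$$

To bound $\Theta$, consider the intervals of length $b$ with $\rho_I=\rho<\infty$, and put $\theta=\ell/b$. If there is such an interval, (A.3) gives $\theta\le y^{-\beta}$ and $\ell\le T\rho^k$, and $\theta\le\rho^k$ in the starred case. Also $\theta\ge\ell/T$.

There are at most $T/b$ such intervals. If $A=Q_j$, each has an expected number exceeding $C_1\ell$ of observations within distance $(n+1)\rho$ of $Q_j$. Assumption 1(c) then bounds their number by a constant times $T\rho^k/\ell=(T/b)\rho^k/\theta$. The radii $\rho>1$ give a geometric series, bounded by a constant times the expression for $\rho=1$. Hence, with suprema over feasible pairs (zero if there are none),
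$$\Theta\lessapprox T\sup(\theta/\ell)^{2\eta}\rho^{-2},\qquad\text{and}\qquad\Theta\lessapprox T\sup q(\theta/\ell)^{2\eta}\rho^{-2}\ \text{ if }A=Q_j.\tag{A.10}$$

*Case 1: $y\ell\le J$.* For each $j$, take $A=Q_j$. By (A.6), (A.8), and (A.9),
$$\sum_IEB_I(j)^2\lessapprox Ty^2\ell\min\{h^k,\ y^{-\beta},\ \ell^{-a}+y^{-2}\ell^{-2\eta}+\Theta/T\}.$$
This is $\lessapprox J^2$ by (A.10) and Lemma A-4(a). Also $|B_I|_\infty\lessapprox J$. Lemma A-2(b) gives the result.

*Case 2: $y\ell>J$.* Take $A=\mathbb R^k$. If a dense interval of length $s$ exists, then $\ell\le Th^k$ and $(\ell/s,h)$ is feasible. By the first inequality in (A.9) and Lemma A-4(c), $E\sum_{I\text{ dense}}|B_I|_2^2\lessapprox J^2$. Lemma A-2(a) therefore handles the dense intervals.

By (A.6) and (A.8), the sparse intervals have total expected $\ell^1$ norm
$$\lessapprox Ty\min\{y^{-\beta},\ \ell^{-a}+y^{-2}\ell^{-2\eta}+\Theta/T\}.$$
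Lemma A-4(b) bounds the contributions of the first two summands by $J$. In the starred case it also handles $\Theta$, because $q=1$. In the general case, replacing $\ell$ by $J/y$ and $\rho$ by $h$ preserves feasibility and does not decrease $(\theta/\ell)^{2\eta}\rho^{-2}$. Since $J/y\le Th^k$, Lemma A-4(c) gives $Ty(\theta/\ell)^{2\eta}\rho^{-2}\le J$. By (A.10), the sparse intervals contribute $\lessapprox J$ in both cases. □

**PROOF OF LEMMA A-2:** Number the intervals consecutively. Let $\mathcal H_i=\sigma(B_1,\dots,B_i)$, trivial for $i\le0$, and put $R_i=E(B_i\mid\mathcal H_{i-4})-EB_i$. For $i\le i'$, locality and (A.1) give
$$|E\langle R_i,R_{i'}\rangle|=|E\langle R_i,B_{i'}-EB_{i'}\rangle|\lesssim s^2\{(i'-i+1)s\}^{-a\gamma}.$$
Since $a\gamma\ge1$,
$$E\Big|\sum_iR_i\Big|_2^2\lessapprox\Delta^2.\tag{A.11}$$
The terms $B_i-E(B_i\mid\mathcal H_{i-4})$ form four martingale difference sequences, one for each residue of $i$ modulo 4. Their orthogonality proves (a).

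For (b), increase $H$ if necessary so that $H\ge\Delta$. Let $M(j)$ be the terminal value of coordinate $j$ of one of the four martingales, and let $W(j)$ be its predictable quadratic variation. Then $W(j)\le\sum_iE(B_i(j)^2\mid\mathcal H_{i-4})$. Applying (A.11) to the vectors $(B_i(j)^2/H)_j$ gives
$$E|W|_\infty\lessapprox H^2+H\Delta\le2H^2.$$

Put $u=1/(2H)$. The increments are bounded by $2H$, and $e^x\le1+x+x^2$ for $|x|\le1$. Iterated conditioning gives $E\cosh(uM(j))e^{-u^2W(j)}\le1$. Hence
$$\Xi=\sum_j\{\cosh(uM(j))-1\}e^{-u^2W(j)}\quad\text{satisfies}\quad E\Xi\le u^2\sum_jEW(j)\lesssim T^2.$$
Finally, $u|M|_\infty\le\log2+u^2|W|_\infty+\log(1+\Xi)$. Jensen's inequality gives $E|M|_\infty\lessapprox H$. Together with (A.11), this proves (b). □

**PROOF OF LEMMA A-3:** Divide each sparse interval of length $s$ into $L$ equal children, and repeat until the length is below $L$. The depth is at most $n$, and all the intervals obtained are sparse. Put
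$$D=1+2\cdot3^k,\qquad d=\lceil a/\varepsilon\rceil,\qquad G=8Dd,\qquad\ell_i=L^2\ell\,G^{-i}.$$
For $I$ at depth $i$, let $\rho=\rho_I/2\ge h$, and let $\mathcal C_I$ be the set of $\rho$-cubes within distance $i\rho$ of $A$. If $\rho=\infty$, let $\mathcal C_I=\{\mathbb R^k\}$. Define
$$F(I)=E\sum_{c\in\mathcal C_I}[N_I(c,y_i)]_{\ell_i}.$$
Merging cubes cannot decrease such a sum. So it suffices to bound the sum of $F(I)$ at depth 0. We show that
$$F(I)\lesssim\sum_{I'\text{ child of }I}F(I')+L^{3+2\eta}\big\{|I|\ell^{-a}+|I|y^{-2}\ell^{-2\eta}+|I|^{1-2\eta}\rho_I^{-2}\big\}.\tag{A.12}$$
Iterating (A.12) through the boundedly many depths proves the lemma.

We may assume $|I|\ge\ell_i$, since otherwise $F(I)=0$. If $I$ has no children, this forces $\ell\lesssim1$, and (A.12) follows from $F(I)\le|I|$. Otherwise put $b=|I|/L$, so that $\ell\lesssim b\le T$.

Call $t\in I$ *bad* if $|X_t-X_t^b|>\rho$ or $|Y_t-Y_t^b|>y_i/2$. By (A.2), the expected number of bad dates is
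$$\lesssim|I|b^{-2\eta}(\rho^{-2}+y^{-2}),$$
which is covered by (A.12).

Let $\mathcal C'$ consist of the cubes of $\mathcal C_I$ and their neighbors. For $c\in\mathcal C'$ and a child $I'$, let $N'_{I'}(c)$ be the count $N_{I'}(c,y_{i+1})$ computed from $Z^b$. Write
$$\sum_{I'}N'_{I'}(c)=N^+(c)+N^-(c),$$
where $N^+$ collects the terms that are at least $\ell_{i+1}$. A date counted in $N_I(c,y_i)$ is either bad, or is counted by $Z^b$ in $c$ or one of its $3^k-1$ neighbors. By (A.7),
$$F(I)\lesssim E\#\{\text{bad dates}\}+E\sum_{c\in\mathcal C'}N^+(c)+E\sum_{c\in\mathcal C'}[N^-(c)]_{\ell_i/D}.\tag{A.13}$$
Each $c\in\mathcal C'$ is within distance $(i+1)\rho$ of $A$. Since $\rho_{I'}\ge\rho_I$, it lies in a member of $\mathcal C_{I'}$. By (A.2), the second term of (A.13) is at most $\sum_{I'}F(I')$.

For the third term, call $I'$ *active at $c$* if $N'_{I'}(c)\ge\ell_i/(2DL)$. The inactive children contribute at most $\ell_i/(2D)$ to $N^-(c)$, and each child contributes less than $\ell_i/G$. So $N^-(c)\ge\ell_i/D$ requires at least $4d$ active children. Hence one residue class of children modulo 4 contains at least $d$ of them.

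Each child is active at no more than $\nu=2D|I|/\ell_i$ cubes. Since $\rho<\rho_I$ and $i+1\le n$, we have $E\sum_{I'}N'_{I'}(c)\le C_1\ell$ for $c\in\mathcal C'$ when $\rho$ is finite. When $\rho=\infty$ the bound is $2^kC_1\ell$, as one sees by letting the $2^k$ cubes at the origin grow. Markov's inequality gives
$$P(\text{some child is active at }c)\lesssim1/L.\tag{A.14}$$

Fix a residue class, and put
$$p_m=\sum_{c\in\mathcal C'}P(\text{at least }m\text{ children in the class are active at }c).$$
Then $p_1\le L\nu$. For a child $I'$ in the class, let $U(c)$ indicate that $I'$ is the $m$-th child in the class active at $c$. Let $U'(c)$ indicate that some later child in the class is active at $c$. We have $|U|_2^2\le\nu$ and $|U'|_2^2\le L\nu$, and the two vectors depend on parts of the base more than $b$ dates apart. Apply (A.1) with $p=\infty$, use (A.14), and sum over $I'$. This gives
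$$p_{m+1}\lesssim p_m/L+L^2\nu b^{-a},\qquad\text{and so}\qquad p_d\lesssim\nu(L^{2-d}+L^2b^{-a}).$$
Now $N^-(c)\le L\ell_i$ and $L^{-d}\le T^{-a}\le b^{-a}$. The third term of (A.13) is therefore $\lesssim L^3|I|b^{-a}\lesssim L^3|I|\ell^{-a}$. This proves (A.12). □

**PROOF OF LEMMA A-4:** We have $J_1^2=Th^{k(\gamma-1/a)}$. For $\eta\ge1/2$,
$$J_2^2=Th^{k\gamma(1-\frac1{2\eta})},\qquad J_3^2=Th^{k(1+\gamma)-\frac{k+2}{2\eta}},\qquad J_4^2=Th^{k-\frac1\eta}.$$
For $\eta<1/2$,
$$J_2^{1+2\eta}=T,\qquad J_3^2=T^{2-2\eta}h^{k\gamma-2},\qquad J_5^2=T^{2-2\eta}h^{k(1-2\eta)-2}.$$

For every $\eta$,
$$T\theta^{2\eta-(1+2\eta)/\beta}h^{-2}\le J^{1+2\eta}\quad\text{at }\theta=h^k,\text{ and in the general case also at }\theta=1.\tag{A.15}$$
To check this at $\theta=h^k$, put $z=(Th^{(k+2)/(2\eta)})^{-1}$, which is below one because $r_3<1$. The left side equals $(Th^{k-k/\beta})^{1+2\eta}z^{2\eta}$. On the other hand, $J_3=Th^{k-k/\beta}z^{e_3}$ and $(1+2\eta)e_3\le2\eta$. At $\theta=1$, put $z=(Th^{k_5})^{-1}<1$. The left side equals $(Th^k)^{1+2\eta}z^{2\eta}$, while $J_5=Th^kz^{e_5}$ and $(1+2\eta)e_5\le2\eta$.

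A monomial on the region $\{h\le\rho\le1,\ \rho^k\le\theta\le1\}$ is largest at one of the three *vertices*
$$(\theta,\rho)=(1,1),\quad(h^k,h),\quad(1,h).$$
On the edge $\theta=\rho^k$, which is all that the starred case needs, only the first two occur.

(a) Put $u=\min(h^k,y^{-\beta})$, so that $y^2\le u^{-2/\beta}$. We use
$$\ell\min(u,v\ell^{-p})\le u^{1-1/p}v^{1/p}\qquad(p\ge1).$$
For $\Gamma=\ell^{-a}$, the expression in (a) is at most $Tu^{\gamma-1/a}\le J_1^2$.

For $\Gamma=y^{-2}\ell^{-2\eta}$ and $\eta\ge1/2$, it is at most $T(y^2u)^{1-1/(2\eta)}\le J_2^2$. For $\eta<1/2$, it is at most $T\ell^{1-2\eta}\le TJ^{1-2\eta}\le J^2$.

For the third choice of $\Gamma$, use $y\le\theta^{-1/\beta}$. If $\eta\ge1/2$, the expression is at most
$$Th^{k(1-\frac1{2\eta})}\,\theta^\gamma\,(q\rho^{-2})^{\frac1{2\eta}}.$$
This increases in $\theta$ while $\theta\le\rho^k$, so it is largest at a vertex. The three values are at most $J_2^2$, $J_3^2$, and $J_4^2$, respectively.

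If $\eta<1/2$ and $\theta\le h^k$, use $\ell\le T\theta$ to obtain the bound $T^{2-2\eta}\theta^\gamma h^{-2}\le J_3^2$. If $\eta<1/2$ and $\theta>h^k$, use $\ell\le J/y$ to obtain the bound
$$TJ^{1-2\eta}\,\theta^{2\eta-(1+2\eta)/\beta}\,q\rho^{-2}.$$
This decreases in $\rho$ while $\rho^k\ge\theta$, so it too is largest at a vertex. It is at most $J^2$ at the first vertex because $J^{1+2\eta}\ge T$, and at the other two by (A.15).

(b) Replacing $\ell$ by $J/y$ preserves feasibility and does not decrease $\Gamma$. So (a) gives $Ty\min(h^k,y^{-\beta},\Gamma)\le J$. Since $J<Th^k$, the minimum is not attained at $h^k$.

(c) If $\eta\ge1/2$, use $\ell\ge J/y$ to obtain the bound $TJ^{1-2\eta}\theta^{2\eta-(1+2\eta)/\beta}h^{-2}$. The exponent of $\theta$ is positive. We have $\theta\le1$, and $\theta\le h^k$ in the starred case, so (A.15) applies.

If $\eta<1/2$, use $\ell\le T\min(h^k,\theta)$ to obtain the bound
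$$T^{2-2\eta}h^{-2}\min(h^k,\theta)^{1-2\eta}\theta^{2\eta-2/\beta}.$$
For $\theta\le h^k$ this is at most $J_3^2$. For $h^k\le\theta\le1$ it is a monomial in $\theta$, with endpoint values $J_3^2$ and $J_5^2$. □

**PROOF OF THEOREM 2:** Fix a smooth, compactly supported density $f_0$ equal to $1/2$ on $[0,1]^k$. Fix a smooth function $w\not\equiv0$, supported in the open unit cube, with $|w|\le1/2$ and $\int w(x)\,dx_1\equiv0$.

Let $c$ be an $h$-cube in the unit cube, with corner $x_c$. Let $y\ge1$ and $0<\kappa\le1$. A *pair in $c$* consists of two observations $Z^\pm=(yS,X^\pm)$, where $S$ is a fair sign and, given $S$, $X^\pm$ has density
$$h^{-k}\{1\pm\kappa Sw((x-x_c)/h)\}\quad\text{on }c.$$
Give $X^+$ and $X^-$ the same last $k-1$ coordinates, and couple the first by conditional quantiles. Then $|X^+-X^-|\lesssim\kappa h$. A *filler* is an observation with $Y=0$. For part (c), take $S=y=1$ and give fillers $Y=1$, so that $\bar m=\bar f$.

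Take $M$ blocks of $n$ consecutive dates. The blocks have independent labels $R_l\in\{0,\pm1\}$ with $P(R_l=\pm1)=p(1\pm\tau)/2$. Pairs, fillers, and auxiliary coins are drawn independently at each date. There are three designs.

- **A.** The blocks cover the sample, the last possibly incomplete, and one cube is used. The observation is $Z^\pm$ if the label is $\pm1$, and a filler if the label is 0.
- **B.** The blocks and the cube are as in A, and $p=1$. At each date, with probability $h^k/4$, the observation is $Z^\pm$ according to the label. Otherwise it is a filler.
- **C.** Each cube in use is assigned $\lfloor Th^k/(4n)\rfloor$ blocks. In such a block, the observation is the member $Z^\pm$ of a pair in that cube. The sign is the label if the label is nonzero, and a fresh fair sign otherwise. The remaining dates are fillers.

Choose the density of the fillers so that $\bar f=f_0$ when $\tau=0$. This is possible because the pairs contribute at most $1/4$ to the average density in every row of the table below. The block length is $n=\max(1,\lfloor n_0/4\rfloor)$. "All cubes" means the $\lfloor1/h\rfloor^k$ $h$-cubes contained in the unit cube.

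| Term | Design | $n_0$ | $p$ | $y$ | $\kappa$ |
|---|---|---|---|---|---|
| $r_1$ | A | $h^{-k/a}$ | $h^k/4$ | $h^{-k/\beta}$ | 1 |
| $r_2$, $\eta\ge\frac12$ | A | $h^{-k\gamma/(2\eta)}$ | $h^k/4$ | $h^{-k/\beta}$ | 1 |
| $r_2$, $\eta<\frac12$ | A | $T^{1/(1+2\eta)}$ | $n_0^{-2\eta}/4$ | 1 | 1 |
| $r_3$, $\eta\ge\frac12$ | B | $h^{-(k+2)/(2\eta)}$ | 1 | $h^{-k/\beta}$ | 1 |
| $r_3$, $\eta<\frac12$ | B | $T$ | 1 | $h^{-k/\beta}$ | $T^{-\eta}h^{-(k+2)/2}$ |
| $r_4$, $\eta\ge\frac12$ | C, one cube | $h^{-1/\eta}$ | 1 | 1 | 1 |
| $r_5$, $\eta\ge\frac12$ | C, all cubes | $(T/h^2)^{1/(1+2\eta)}$ | $1/M$ | 1 | 1 |
| $r_5$, $\eta<\frac12$ | C, all cubes | $Th^k$ | $1/M$ | 1 | $r_5$ |

Use the row of the largest term. No row is needed for $r_4$ when $\eta<1/2$, because then $r_4\le r_3$. In design B we may assume $n_0h^k\ge1$, because otherwise $r_3\le r_1$.

The condition $r<1$ gives $\kappa\le1$, $Mp\gtrsim1$, and $Th^k\ge T^{1/(1+a)}$. It also gives $p\le h^k/4$ in design A and, for large $T$, at least one block per cube in design C. Designs A and B are identically distributed, which will give part (d).

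Assumptions 1(a) and 1(c) hold by construction. For the first row, take the observations themselves as the base. Then $\alpha(s)=0$ for $s\ge n$. For $s<n$, the past and the future are conditionally independent given one label, which is zero with probability $1-p$. So $\alpha(s)\lesssim p\lesssim n^{-a}$.

For the other rows, let the base at each date consist of the variables drawn for that date, with each label placed at the first date of its block. This base is independent, and the NED error vanishes for $s\ge n$. For $s<n$, the squared NED error is at most a constant times $py^2$ in A, $\kappa^2h^{k+2}$ in B, and $p\kappa^2h^2$ in C. In every row this is $\lesssim n^{-2\eta}$. So Assumption 1(b) holds.

Let $\pi=h^k/4$ in design B and $\pi=1$ otherwise, and put $v=n\pi\kappa y/(Th^k)$. Raising the mean label of a complete block by one changes $\bar m$ by $v\,w((x-x_c)/h)$. Substitution shows that, in every row,
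$$v\sqrt{Mp}\asymp r.\tag{A.16}$$

For (a), take $\tau=0$. Then $\bar f=f_0$, and $\bar m$ equals $0$ or $f_0$, so Assumption 2 holds. Choose $x_0$ with $(w*D^\lambda K)(x_0)\ne0$. Such a point exists because the Fourier transform of $w$ is analytic and not identically zero, while that of $K$ is nonzero near the origin.

For a complete block $l$ with cube $c$, let $U_l$ be half the difference between its contributions to $h^{|\lambda|}D^\lambda\hat m_h(x_c+hx_0)$ under the labels $+1$ and $-1$. Then $|EU_l|\asymp v$. The coupling and $n\pi\gtrsim1$ give $EU_l^2\lesssim v^2$. By the Paley–Zygmund inequality, $|U_l|\ge|EU_l|/2$ with probability bounded below.

The blocks are independent. So, with probability bounded below, some cube has at least a constant times $Mp$ blocks with this property and a nonzero label. (In the last two rows $Mp=1$, and one such block suffices.) Condition on everything except the signs of the nonzero labels. At that cube's point $x_c+hx_0$, the error multiplied by $h^{|\lambda|}$ is a constant plus a Rademacher sum with variance $\gtrsim Mpv^2$. Symmetry, the Paley–Zygmund inequality, and (A.16) prove (a).

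For (b), take $h=T^{-\psi}$, or $h=T^{-\psi^*}$ for part (d), so that $r=h^\omega$. In the regression version, $\bar f=f_0$ for all labels, and hence $g=2\bar m$ on the unit cube.

In the rows with one cube, compare $\tau=0$ with $\tau=c_1(Mp)^{-1/2}$, for a small constant $c_1$. The Kullback–Leibler divergence between the distributions of the labels is at most $Mp\tau^2=c_1^2$. By Pinsker's inequality, the two distributions of the sample are within total variation distance $1/2$.

By (A.16), the two functions $\bar m$ differ by a multiple of $w((x-x_c)/h)$ of exact order $h^\omega$. Both arrays therefore satisfy Assumption 2, and their targets are at uniform distance of order $h^{\omega-|\lambda|}$. Under one of them, any estimator errs by half this distance with probability at least $1/4$. This is Le Cam's two-point argument.

In the last two rows, let $P_0$ be the distribution with $\tau=0$. Let $P_l$ be the distribution in which label $l$ is $+1$ and all the others are zero. Under $P_l$ the observations are independent and Assumptions 1 and 2 hold. Its target is at a distance $\delta\asymp h^{\omega-|\lambda|}$ from that of $P_0$. Since $\frac p2(1-p)^{M-1}\ge1/(6M)$,
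$$P_0\ge\frac1{6M}\sum_lP_l.$$
Suppose an estimator errs by $\delta/2$ or more with $P_0$-probability less than $1/12$. Then, under some $P_l$, it lies within $\delta/2$ of the $P_0$ target with probability above $1/2$. On that event it errs by at least $\delta/2$. This proves (b). The version with $Y_t\equiv1$ proves (c), and the first five rows prove (d). □

## FOOTNOTE

¹ We read the mixing condition in NP1 as $\sum_s\alpha(s)^{(\beta-2)/\beta}<\infty$. The exponent is printed as $\beta/(\beta-2)$, but the covariance inequality invoked in Andrews' proof yields $(\beta-2)/\beta$. Since $\alpha(s)$ is nonincreasing, the condition implies $\alpha(s)=O(s^{-1/\gamma})$. We impose the NED bound at every $t\le T$, as that proof also requires.
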